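# Minimax rates beyond root-n for constant linear effects with finite-rank functional errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the coefficients of a constant linear effects model can be estimated when the error process has known finite rank $r$ and unknown $s$-Hölder eigenfunctions. Each of $n$ curves is observed at $m$ independent uniform times, $r<m\le n$, with measurement noise of size $\sigma\in[0,1]$. The covariates are independent of the errors, mildly continuous, and not confined to the span of the eigenfunctions. For $r\ge3$ the minimax rate is $(nm)^{-1/2}\{\sigma+(nm)^{-s}\}$, and for $r=2$ the same holds up to a logarithmic factor. The lower bound rests on a random tangential interpolation problem and holds even if the latent scores are revealed. The upper bound is attained by a quadratic inference estimator whose basis matrices are built from determinants. Rank one is an exception: with Gaussian scores, a positive eigenfunction, $s\ge1$ and no noise, the rate is $(nm)^{-s-1}$ up to logarithms. When $m\le r$, the root-$n$ rate cannot in general be improved.

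*Keywords:* Constant linear effects models; Functional principal components; Minimax lower bound; Quadratic inference; Random design.

*MSC 2020:* Primary 62C20; Secondary 62G20, 62R10.

## 1. Introduction

Longitudinal and functional studies record a response repeatedly on each of $n$ subjects. The number $m$ of visits per subject affects what can be learned. For means, covariances and eigenfunctions, the familiar picture is a transition from nonparametric rates to the root-$n$ rate as $m$ passes a power of $n$ [8, 11]. See [19] for recent minimax theory for principal components, and [1, 4] for finite-rank models.

For regression coefficients, the standard tools are generalized estimating equations [12] and quadratic inference functions (QIF) [15]. Guha Niyogi and Zhong [7] extend QIF to functional responses by building the basis matrices from estimated eigenfunctions of the error process. They prove root-$n$ consistency and asymptotic normality, and they describe this rate as optimal.

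Their model has random visit times and no measurement error, and they work with a finite-rank expansion of the error. Their simulations suggest that these features matter. With rank-three errors and $n=500$, adding a fourth eigenfunction reduces the standard deviation of the first coefficient from $0.0091$ to $0.0002$ [7, Table 1]. That experiment uses a common grid, on which low rank is an exact algebraic constraint on the residual matrix. Under random sampling, no two subjects share a time point. We therefore ask: *with finite-rank errors, unknown smooth eigenfunctions and random visit times, what is the best possible rate for the regression coefficients?*

Let $N=nm$. Suppose that the rank $r$ is known, the eigenfunctions are $s$-Hölder, the times are uniform, and the covariates satisfy the conditions of Section 3. In particular, the covariates must have a component outside the error space. Without measurement noise, the answer is as follows.

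| Setting | Minimax rate |
|---|---|
| $r\ge3$, $r<m\le n$ | $N^{-s-1/2}$ |
| $r=2$, $2<m\le n$ | $N^{-s-1/2}$, up to logarithms |
| $r=1$, $1<m\le n$, $s\ge1$, Gaussian scores, positive eigenfunction | $N^{-s-1}$, up to logarithms |
| $m\le r$, smooth covariates, polynomial error space allowed | $n^{-1/2}$ |

Our contributions are the following. First, we prove one lower bound that covers every rank and holds locally around every error covariance of the above kind. Second, we construct an explicit estimator with error $N^{-1/2}(\sigma+N^{-s})$ at every noise level $\sigma\le1$, together with confidence sets of that size for symmetric errors. Third, we show that the different exponent in the lower bound at rank one is attainable. The smoothness assumed in [7] corresponds to $s=2$. At rank three, four visits per subject then already give the rate $n^{-5/2}$, and no estimator does better.

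The closest regression results known to us are the root-$n$ rate of [7] and the $\sqrt{nm}$ rate of Bai [2] for interactive effects on a common grid with noise. We know of no earlier lower bound for the coefficients in the noiseless problem.

Several ingredients come from elsewhere.

- The exponent $s+1/2$ is that of Bakhvalov [3] for randomized integration.
- That $r+1$ entries of a vector constrain an $r$-dimensional subspace is basic in matrix completion [13], where alternating updates on fresh samples are also standard [9].
- Our multilevel scheme adapts the Monte Carlo approximation methods of [10, 18], and determinantal quadrature goes back to [6].
- The matrix factors in Lemma 1 are polynomial versions of Potapov's elementary factors [14].
- Nearly coincident design points, which drive the rank-one case, are exploited for variance estimation in [16].

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 applies them to the simulation models of [7], and Section 5 discusses limitations. All proofs are in the Appendix.

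## 2. Functional response model and estimation procedure

### 2.1. Basic model

For $i\le n$ and $j\le m$, we observe $T_{ij}\in[0,1]$, the covariate $x_{ij}=x_i(T_{ij})\in\mathbb R^p$, and
$$
y_{ij}=x_{ij}^{\mathsf T}\beta+e_i(T_{ij})+\sigma\varepsilon_{ij},\qquad e_i(t)=\xi_i^{\mathsf T}f(t). \tag{1}
$$
The scores $\xi_i\in\mathbb R^r$ are unobserved and $f:[0,1]\to\mathbb R^r$ is unknown. Taking $\sigma=0$ and $f_k=\lambda_k^{1/2}\phi_k$, for eigenvalues $\lambda_k$ and eigenfunctions $\phi_k$, gives the model of [7] with errors of rank $\kappa_0=r$.

We write $|\cdot|$ for Euclidean and matrix operator norms and $\|\cdot\|$ for the $L^2$ norm. For column-vector functions, $\langle g,g'\rangle=\int g\,g'^{\mathsf T}$. Operators act componentwise. The error covariance operator is $Rg=f^{\mathsf T}\langle f,g\rangle$, and $P_f$ is the projection onto the *error space* $\operatorname{span}(f_1,\dots,f_r)$.

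The norm $\|f\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of them.

### 2.2. Incorporating determinants in QIF

Split the visits of each subject, without regard to their time order, into $J=\lfloor m/(r+1)\rfloor$ blocks of size $r+1$. For a block with times $t_0,\dots,t_r$, write $[g_0,\dots,g_r]=\det\{g_k(t_j)\}_{j,k=0}^r$. A column may also be a vector of observed values.

Let $\mathbf u$ be the vector of residuals $y_j-x(t_j)^{\mathsf T}b$ in the block. Given two $\mathbb R^r$-valued functions, a pilot $\psi$ and a current fit $\varphi$, define
$$
A(b,\varphi)=\frac{[x,\psi]\,[\mathbf u,\varphi]}{(r+1)!}\in\mathbb R^p, \tag{2}
$$
where $[x,\psi]$ has one entry for each covariate. This is a QIF score with a rank-one basis matrix made of cofactors. It vanishes identically if $b=\beta$, $\sigma=0$ and $\varphi$ spans the error space. The random times therefore cause no quadrature error at the truth.

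### 2.3. Estimation of the error space

Fix an integer $d\ge s$. Let $V_D$ consist of the piecewise polynomials of degree less than $d$ on $D$ equal intervals. Let $P_D$ be the projection onto $V_D$ and $K_D$ its kernel.

For a block, let $W_k$ be the determinant of $\{\psi_l(t_j)\}_{j,l=1}^r$ with column $k$ replaced by the residuals at $t_1,\dots,t_r$. With $W=(W_1,\dots,W_r)^{\mathsf T}$, put
$$
G(b,\varphi)=\frac{[\mathbf u,\varphi]}{r!}\,W\,K_D(\cdot,t_0),\qquad Qg=g-\varphi^{\mathsf T}\langle\psi,g\rangle. \tag{3}
$$
A bar denotes an average over all blocks of the subjects in use. Singular matrices are inverted in the Moore–Penrose sense.

**Algorithm 1.** Choose constants $\epsilon,\omega>0$ and $D_0\in\mathbb N$. Divide the subjects into three groups of equal size, up to rounding.

1. *Pilot, on the first group.* Let $\tilde\beta$ be the least squares estimator from the first visits, and put $\tilde u_{ij}=y_{ij}-x_{ij}^{\mathsf T}\tilde\beta$. Let $\hat R$ be the symmetrized average of
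$$\tilde u_{i1}\tilde u_{i2}\,K_{D_0}(\cdot,T_{i1})\otimes K_{D_0}(\cdot,T_{i2}).$$
Let $\hat\Lambda$ be the diagonal matrix of its $r$ largest eigenvalues, and let $\psi\in V_{D_0}^r$ contain corresponding orthonormal eigenfunctions. Let $\hat H$ be the average of
$$x_{i1}x_{i1}^{\mathsf T}-\psi(T_{i1})^{\mathsf T}\psi(T_{i2})\,x_{i1}x_{i2}^{\mathsf T}.$$

2. *Refinement, on the second group.* Start from $(b,\varphi)=(\tilde\beta,\psi)$. At step $l=1,2,\dots$, take $D=D_l=2^lD_0$ and $n_l=\lceil(D_l/J+1)/\omega\rceil$ unused subjects, and compute
$$
b^+=b+\hat H^{-1}\bar A(b,\varphi),\qquad \varphi^+=\varphi+\hat\Lambda^{-1}Q\bar G(b,\varphi).
$$
Accept the update if $|b^+-\tilde\beta|^2+\|\varphi^+-\psi\|^2\le\epsilon$, and otherwise keep $(b,\varphi)$. Stop when too few subjects remain, and call the last fit $\hat\varphi$.

3. *Quadratic inference, on the third group.* Let $g_i(b)$ be the average of $A(b,\hat\varphi)$ over the blocks of subject $i$, and put
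$$
\mathcal Q(b)=\Big\{\sum_ig_i(b)\Big\}^{\mathsf T}\Big\{\sum_ig_i(b)g_i(b)^{\mathsf T}\Big\}^{-1}\Big\{\sum_ig_i(b)\Big\}.
$$
Let $\hat\beta$ solve the linear equation $\sum_ig_i(b)=0$, so that it minimizes $\mathcal Q$. If there is no unique solution, take $\hat\beta=\tilde\beta$.

## 3. Asymptotic properties

The numbers $p,r,s,d$ and $L\ge1$ are fixed, while $m$ and $\sigma$ may vary with $n$. We use the following conditions.

**(C1)** The $T_{ij}$ are uniform on $[0,1]$. The curves $x_i$, scores $\xi_i$, times $T_{ij}$ and noises $\varepsilon_{ij}$ form four independent i.i.d. families.

**(C2)** $E\xi_i=0$, $\operatorname{Var}\xi_i=I_r$, $E\varepsilon_{ij}=0$, $E\varepsilon_{ij}^2=1$ and $0\le\sigma\le1$. The fourth moments of $|\xi_i|$, $\varepsilon_{ij}$ and $\|x_i\|_\infty$ are at most $L$.

**(C3)** $\|f\|_{C^s}\le L$ and $\langle f,f\rangle\succeq L^{-1}I_r$.

**(C4)** $H_f:=E\langle x,(I-P_f)x\rangle\succeq L^{-1}I_p$.

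**(C5)** $E|x(t)-x(t')|^2\le L|t-t'|^{1/2}$ for all $t,t'$.

**Remark 1.** No eigenvalue spacing is required. Condition (C5) allows smooth covariates, Brownian covariates, and indicators of an onset time with bounded density. Condition (C4) says that the covariates are not confined to the error space. It describes the opposite regime to Condition (C6)(b) of [7], which gives the covariates little weight on eigenfunctions with small eigenvalues. Our results therefore do not contradict the theorems of that paper.

The first theorem limits every possible improvement.

**Theorem 1.** *Assume (C1) and (C2), with Gaussian scores and noise. Fix the covariate law, a vector $\beta^0$, a function $f^0$ with $\|f^0\|_{C^s}<\infty$, and $\eta>0$. Put $\gamma=\max(1/2,1/r)$. Let $\ell=1$ if $r\ge3$ and $\ell=\log N$ if $r\le2$. There is $c>0$ such that, for all large $n$, all $1\le m\le n$ and all $\sigma\in[0,1]$,*
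$$
\inf_{\check\beta}\ \sup_{\substack{|\beta-\beta^0|\le1\\ \|f-f^0\|_{C^s}\le\eta}}P\Big\{|\check\beta-\beta|\ge c\big(\sigma N^{-1/2}+N^{-s-\gamma}\ell^{-s-1}\big)\Big\}\ge\frac14 .
$$
*This remains true if the estimators $\check\beta$ may use the scores $\xi_i$ and the whole curves $x_i$.*

The next theorem gives the upper bound.

**Theorem 2.** *The constants $\epsilon,\omega,D_0$ can be chosen, depending only on $p,r,s,d,L$, so that Algorithm 1 satisfies*
$$
|\hat\beta-\beta|=O_P\{N^{-1/2}(\sigma+N^{-s})\}
$$
*as $n\to\infty$, uniformly over $r<m\le n$ and all models satisfying (C1)–(C5).*

*For fixed $\alpha\in(0,1)$, the diameter of $\{b:\mathcal Q(b)\le p/\alpha\}$ obeys the same bound. If the scores and the noise are symmetrically distributed, this set contains $\beta$ with probability at least $1-\alpha$.*

At rank one and $\sigma=0$, the two theorems differ by roughly a factor $N^{1/2}$. The lower bound gives the correct exponent.

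**Theorem 3.** *Let $r=1$, $\sigma=0$ and $s\ge1$. Assume (C1)–(C4), Gaussian scores, and $f\ge1/L$ on $[0,1]$. There are an estimator $\check\beta$ and a constant $C$ such that*
$$
P\{|\check\beta-\beta|\le CN^{-s-1}(\log n)^{7s+2}\}\to1,
$$
*uniformly over these models and over $2\le m\le n$.*

Neither (C4) nor the requirement $m>r$ can be dropped.

**Proposition 1.** *Assume (C1)–(C3), with Gaussian scores and known $f$. Suppose that either*

*(i) the first covariate lies in the error space almost surely; or*

*(ii) $m\le r$, the error space consists of the polynomials of degree less than $r$, and the first covariate has $r-1$ continuous derivatives with square-integrable sup norms.*

*Then $\inf_{\check\beta}\sup_\beta P\{|\check\beta-\beta|\ge cn^{-1/2}\}\ge1/4$ for some $c>0$.*

**Remark 2.** Suppose that the class under consideration contains a Gaussian model in which the inequalities involving $f$ are strict. It then contains a neighbourhood of the kind used in Theorem 1. Theorems 1 and 2 show that the minimax rate, in probability, is $N^{-1/2}(\sigma+N^{-s})$ for $r\ge3$, and is the same up to logarithms for $r=2$. Theorem 3 gives the rank-one row of the table in Section 1. Proposition 1 and least squares give the last row.

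**Remark 3.** Error in the estimated error space is shared by all visits of a subject. An $L^2$ bound of order $N^{-s}$ on that error would therefore give only $n^{-1/2}N^{-s}$ for $\beta$. To gain the remaining factor $m^{-1/2}$, we show that the iteration also contracts in a norm that gives weight $J$ to correlations with the covariates.

## 4. The simulation models revisited

Situations (a)–(c) of [7, Section 4] truncate the error expansion after three terms, and each eigenfunction is a nonconstant sinusoid. Thus (C3) holds for every $s$, with $L$ depending on $s$.

The two covariates are smooth and Gaussian, and each contains an independent random constant. Constants are not in the error space, so (C4) holds, as do (C2) and (C5).

If these curves are sampled at $4\le m\le n$ uniform random times, Theorem 2 gives an estimator with error $O_P(N^{-a})$ for any prescribed $a$. If the eigenfunctions are known only to have two bounded derivatives, the minimax rate is $N^{-5/2}$. These are theoretical consequences, and we report no numerical experiments.

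## 5. Discussion

Under (C1)–(C5), the departure from the root-$n$ rate without noise occurs at $m=r+1$ and not at a power of $n$. For $r\ge3$, measurement noise dominates the error once $\sigma$ exceeds $N^{-s}$. Below that level, the unknown eigenfunctions set the limit.

Our results are restricted to known finite rank, a uniform design, and $m\le n$. Logarithmic gaps remain at ranks one and two. We have not determined the rank-one rate with noise or without the additional assumptions of Theorem 3. The estimator in that theorem is defined by a nonconvex feasibility problem, and the constants of Algorithm 1 have not been tuned for practice.

## Appendix A. Some preliminary facts

**(A1) Two mixtures.** Suppose that two mixtures over the nuisance parameters have values of $\beta$ at distance $\delta$, and that their data laws are within total variation $1/2$. Then every estimator errs by at least $\delta/2$, with probability at least $1/4$, at some parameter in one of the mixtures [17, Chapter 2].

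**(A2) Shifts.** Let $\vartheta$ have independent coordinates with density $\pi_0$, which is either standard normal or $\cos^2(\pi t/2)$ on $[-1,1]$. For a finitely supported $v$, the laws of $\vartheta$ and $\vartheta+v$ are within total variation $2|v|$. Indeed,
$$\int\big\{\sqrt{\pi_0(t)}-\sqrt{\pi_0(t-a)}\big\}^2dt\le a^2\int\{(\sqrt{\pi_0})'\}^2\le4a^2 .$$
Squared Hellinger distance is subadditive over coordinates, and Hellinger distance bounds total variation.

**(A3) Andréief's identity.** For square-integrable $\mathbb R^k$-valued $g,g'$ and independent uniform $t_1,\dots,t_k$,
$$E\big[\det\{g_l(t_j)\}\det\{g'_l(t_j)\}\big]=k!\det\langle g,g'\rangle.$$

**(A4) Piecewise polynomials.** We have
$$\|K_D(\cdot,t)\|^2\le CD,\qquad \|P_Dg\|_\infty\le C\|g\|_\infty,\qquad \|g-P_Dg\|\le CD^{-s}\|g\|_{C^s}.$$
Under (C5), comparison with piecewise averages gives $E\|x-P_Dx\|^2\le LD^{-1/2}$.

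## Appendix B. Some useful lemmas

The first lemma shows that a covariate can be imitated, at all observed points, by a perturbation of $f$.

Let $h=1/\lceil N\ell\rceil$. For $\nu=0,\dots,1/h$, let $I_\nu=[(\nu-1)h,(\nu+1)h]$, with local coordinate $z=t/h-\nu\in[-1,1]$. For a scalar, vector or matrix polynomial $S(z)=\sum_kS_kz^k$, put $\|S\|_*=\sum_k2^k|S_k|$. This norm is submultiplicative. Write $x^{(1)}$ for the first covariate.

**Lemma 1.** *Under the conditions of Theorem 1, there is an event of probability at least $3/4$, determined by the times, covariates and scores, on which there are $\mathbb R^r$-valued polynomials $S_\nu$ with*
$$
\xi_i^{\mathsf T}S_\nu(T_{ij}/h-\nu)=x^{(1)}_{ij}\quad\text{whenever }T_{ij}\in I_\nu,\qquad \sum_\nu\|S_\nu\|_*^2\le CN^{2\gamma}\ell^2 .
$$

*Proof.* Fix a window $I_\nu$ containing $K$ observations. Index them by $a,b$, with local coordinates $z_a$ and scores $\xi_a$. Write $b\sim a$ if $b\ne a$ belongs to the same subject as $a$, and $b\not\sim a$ if it belongs to another subject.

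*Construction.* Fix $a$. Start with the matrix polynomial $M=I_r$ and go through the observations $b\not\sim a$. At each one, let $\Pi$ be the orthogonal projection onto a line containing $M(z_b)^{\mathsf T}\xi_b$, and replace $M(z)$ by
$$M(z)\{I-\Pi+(z-z_b)\Pi\}.$$
This enforces $\xi_b^{\mathsf T}M(z_b)=0$ and preserves the earlier constraints. Each factor has $\|\cdot\|_*$-norm at most $3$ and determinant $z-z_b$. The final $M$ does not depend on $\xi_a$, and
$$
\det M(z)=\prod_{b\not\sim a}(z-z_b). \tag{4}
$$
The vector $w=M(z_a)^{\mathsf T}\xi_a$ is almost surely nonzero. Define
$$
L_a(z)=\frac{M(z)w}{|w|^2}\prod_{b\sim a}\frac{z-z_b}{z_a-z_b}.
$$
Then $\xi_b^{\mathsf T}L_a(z_b)=1\{a=b\}$ for every $b$ in the window. Hence $S_\nu=\sum_ax_a^{(1)}L_a$ has the required values. By Cauchy–Schwarz and $K\le2^{K-1}$,
$$
\|S_\nu\|_*^2\le\sum_ac_{a\nu},\qquad c_{a\nu}=18^{K-1}|x^{(1)}_a|^2\,|w|^{-2}\prod_{b\sim a}|z_a-z_b|^{-2}.
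$$

*Averaging over the score.* Let $\theta=1$ if $r\ge3$, and $\theta=(r/2)(1-1/\log N)$ if $r\le2$. Put $q=2\theta/r$. Then $\theta\le1$ and $q\le1-1/(3\ell)$.

Given $M(z_a)$, with singular values $s_k$, the variable $|w|^2$ is distributed as $\sum_ks_k^2Z_k^2$ for independent standard normals $Z_k$. The arithmetic–geometric mean inequality and (4) give
$$
E_{\xi_a}|w|^{-2\theta}\le(E|Z_1|^{-q})^r\,|\det M(z_a)|^{-q}\le C\ell^r\prod_{b\not\sim a}|z_a-z_b|^{-q}.
$$
Using (C1) and (C2) for the covariate, we obtain
$$
E(c_{a\nu}^\theta\mid\text{all times})\le C\ell^r\prod_{b\not\sim a}\frac{18}{|z_a-z_b|^{q}}\prod_{b\sim a}\frac{18}{|z_a-z_b|^{2\theta}}. \tag{5}
$$

*Averaging over the times.* Let $\mathcal S$ be the event that any two times of the same subject are at least $h/(8m)$ apart. A union bound gives $P(\mathcal S^c)\le Nh/8\le1/8$.

Given the time of $a$, the other times are independent. Each contributes the factor $1$ to (5) when it falls outside $I_\nu$. A time of another subject therefore contributes at most $1+Ch/(1-q)\le1+Ch\ell$ in expectation. A time of the same subject, restricted to $|z_a-z_b|\ge1/(8m)$, contributes at most $1+Chm$. The product of these factors is at most $\exp(CNh\ell+Chm^2)$, which is bounded because $m\le n$.

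Almost surely, each observation lies in at most two windows. Since $\theta\le1$,
$$
E\Big\{1_{\mathcal S}\Big(\sum_\nu\|S_\nu\|_*^2\Big)^\theta\Big\}\le CN\ell^r .
$$
Markov's inequality gives $\sum_\nu\|S_\nu\|_*^2\le(8CN\ell^r)^{1/\theta}$ with probability at least $3/4$. By the choice of $\theta$, this bound is $O(N^{2\gamma}\ell^2)$. ∎

The remaining lemmas assume (C1)–(C5) and $m>r$. Here and in Appendix D, $C$ depends only on $p,r,s,d,L$, while $C_1$ may also depend on $D_0$.

**Lemma 2.** *Let $\epsilon$ be small, and let $D_0$ be large given $\epsilon$. There is an event $\mathcal E$, determined by the first group and with probability tending to one uniformly, on which*
$$
|\tilde\beta-\beta|\le\epsilon,\qquad \|R\psi-\hat\Lambda\psi\|+|\hat H-H_f|\le C\epsilon,\qquad |\hat\Lambda^{-1}|+|\hat H^{-1}|\le C .
$$
*On $\mathcal E$, the error space has a basis $f^*$ with $\|f^*\|_{C^s}\le C$ and $\|f^*-\psi\|\le C\epsilon$, such that $e=\zeta^{\mathsf T}f^*$ with $\zeta=\langle\psi,e\rangle$.*

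*Proof.* Condition (C4) gives $E\langle x,x\rangle\succeq I/L$, so $\tilde\beta-\beta=O_P(n^{-1/2})$.

The space $V_{D_0}$ has fixed dimension. Applying Chebyshev's inequality to finitely many sample means gives, uniformly,
$$\hat R=P_{D_0}RP_{D_0}+o_P(1),\qquad \hat H=E\langle x,(I-P_\psi)x\rangle+o_P(1),$$
where $P_\psi$ projects onto the span of $\psi$. By (A4), $P_{D_0}RP_{D_0}$ is within $CD_0^{-s}\le\epsilon/2$ of $R$ in operator norm.

Let $\mathcal E$ be the event that $\tilde\beta$, $\hat R$ and $\hat H$ are within $\epsilon$ of $\beta$, $R$ and $E\langle x,(I-P_\psi)x\rangle$, respectively. On $\mathcal E$, we have $R\psi=\hat\Lambda\psi+O(\epsilon)$, and Weyl's inequality gives $\hat\Lambda\succeq I/(2L)$.

Put $B=\langle f,\psi\rangle$. Then $R\psi=B^{\mathsf T}f$ and $B^{\mathsf T}B=\hat\Lambda+O(\epsilon)$. Thus $|B^{-1}|\le C$, and
$$f^*:=B^{-1}f=(B^{\mathsf T}B)^{-1}R\psi=\psi+O(\epsilon).$$
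Also $e=(B^{\mathsf T}\xi)^{\mathsf T}f^*$ and $B^{\mathsf T}\xi=\zeta$. Finally, $P_\psi-P_f=O(\epsilon)$, which with (C4) gives the claims on $\hat H$. ∎

From now on we condition on a pilot in $\mathcal E$. Define the seminorm $\|g\|_x^2=E|\langle x,g\rangle|^2$, summed over components when $g$ is a vector. It satisfies $\|g\|_x\le C\|g\|$. For $\mu\in\{0,J\}$, put
$$
\|g\|_{(\mu)}^2=\|g\|^2+\mu\|g\|_x^2,\qquad \delta=\beta-b,\qquad\Delta=f^*-\varphi,
$$
$$
a_\mu(b,\varphi)=\|\Delta\|_{(\mu)}^2+(1+\mu)|\delta|^2 .
$$
Call $(b,\varphi)$ *admissible* at level $D=D_l$ if $\varphi\in V_D^r$, $\langle\varphi,\psi\rangle=I$ and $a_0\le4\epsilon$. For such a pair, $Q$ is bounded, annihilates $\varphi$, and commutes with $P_D$. The residual curve $u=e+x^{\mathsf T}\delta$ satisfies
$$
Qu=\zeta^{\mathsf T}\Delta+(Qx)^{\mathsf T}\delta. \tag{6}
$$

**Lemma 3.** *For an admissible pair and one block of a new subject,*
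$$
E(A\mid x,\xi)=\langle x,Qu\rangle,\qquad E(QG\mid x,\xi)=\langle\varphi,u\rangle\,P_DQu,
$$
$$
E|A|^2\le C_1(a_0+\sigma^2),\qquad E\|QG\|_{(\mu)}^2\le C_1(D+\mu)(a_0+\sigma^2).
$$

*Proof.* Column operations give $[\mathbf u,\varphi]=[Qu+\sigma\varepsilon,\varphi]$. The statistic $A$ is affine in the noise. Since $\langle\psi,Qu\rangle=0$ and $\langle\psi,\varphi\rangle=I$, the first identity follows from (A3).

Expand $[Qu+\sigma\varepsilon,\varphi]$ along the row of $t_0$. The first term is
$$\{Qu(t_0)+\sigma\varepsilon_0\}\det\{\varphi_l(t_j)\}_{j,l=1}^r .$$
Each other term is some $\varphi_l(t_0)$ times a function of the other $r$ observations. By (A3), the conditional mean of $W_k\det\{\varphi_l(t_j)\}/r!$ is the determinant of $I_r$ with row $k$ replaced by $\langle u,\varphi\rangle$. This equals $\langle u,\varphi_k\rangle$.

Thus the mean of $[\mathbf u,\varphi]W_k/r!$ given $(x,\xi,t_0)$ is $\langle u,\varphi_k\rangle Qu(t_0)$ plus a combination of the $\varphi_l(t_0)$ with coefficients free of $t_0$. Integrating against $K_D(\cdot,t_0)$ and applying $Q$ proves the second identity.

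Each term in the full expansion of $[Qu+\sigma\varepsilon,\varphi]$ is a product of functions of distinct times. By (6), the mean square of this determinant over the times is therefore at most
$$C\Big(|\xi|^2\|\Delta\|^2+\|x\|_\infty^2|\delta|^2+\sigma^2\sum_j\varepsilon_j^2\Big).$$
Since $\|\psi\|_\infty\le C_1$, both $|[x,\psi]|$ and $|W|$ are at most $C_1(|\xi|+\|x\|_\infty+\sum_j|\varepsilon_j|)$, uniformly in the times.

Finally, $QK_D(\cdot,t)=K_D(\cdot,t)-\varphi^{\mathsf T}\psi(t)$ and $\|K_D(\cdot,t)\|_x^2=E|P_Dx(t)|^2\le C$. Hence $\|QK_D(\cdot,t)\|_{(\mu)}^2\le C_1(D+\mu)$. The fourth moments in (C2) now give both bounds. ∎

**Lemma 4.** *Starting from an admissible pair, the proposed update in Algorithm 1 satisfies, for $\mu\in\{0,J\}$,*
$$
E\,a_\mu(b^+,\varphi^+)\le(C\epsilon+C_1\omega)\,a_\mu(b,\varphi)+C_1\omega\sigma^2+CD^{-2s}(1+\mu D^{-1/2}).
$$

*Proof.* Let $n'$ be the number of subjects used, so that $(D+J)/(n'J)\le\omega$. Blocks are conditionally i.i.d. given $(x,\xi)$. For any block statistic $Z$ and any Hilbert norm,
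$$
E\|\bar Z-EZ\|^2\le\frac1{n'}E\|E(Z\mid x,\xi)\|^2+\frac1{n'J}E\|Z\|^2. \tag{7}
$$

*The coefficient.* Lemma 3 and (6) give $EA=H_\varphi\delta$, where $H_\varphi=E\langle x,Qx\rangle=\hat H+O(\sqrt\epsilon)$. Hence $|E\delta^+|^2\le C\epsilon|\delta|^2$. By (6), (7) and the independence of $\zeta$ and $x$,
$$
E|\bar A-EA|^2\le\frac C{n'}\big(\|\Delta\|_x^2+|\delta|^2\big)+\frac{C_1}{n'J}(a_0+\sigma^2). \tag{8}
$$
After multiplication by $1+\mu\le2J$, the right side is at most $C_1\omega(a_\mu+\sigma^2)$.

*The error space.* Put $\tau=(I-P_D)f^*$, so that $P_D\Delta=\Delta-\tau$. Since $\langle x,\tau\rangle=\langle x-P_Dx,\tau\rangle$, (A4) gives
$$\|\tau\|_{(\mu)}^2\le CD^{-2s}(1+\mu D^{-1/2}).$$

Average the second identity of Lemma 3. The cross terms between $e$ and $x$ vanish, leaving $E(QG)=\Gamma(\Delta-\tau)+\rho$, where
$$\Gamma=\langle\varphi,R\psi\rangle=\hat\Lambda+O(\epsilon),\qquad \|\rho\|\le C|\delta|^2 .$$
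Therefore
$$
E\Delta^+=\tau+(I-\hat\Lambda^{-1}\Gamma)(\Delta-\tau)-\hat\Lambda^{-1}\rho .
$$
As $|\delta|^2\le4\epsilon$, this gives $\|E\Delta^+\|_{(\mu)}^2\le C\epsilon a_\mu+C\|\tau\|_{(\mu)}^2$.

By (6) and (C2), $E\|\langle\varphi,u\rangle P_DQu\|_{(\mu)}^2\le C(a_\mu+\|\tau\|_{(\mu)}^2)$. Then (7) and Lemma 3 yield
$$
E\|\Delta^+-E\Delta^+\|_{(\mu)}^2\le C\omega\big(a_\mu+\|\tau\|_{(\mu)}^2\big)+C_1\omega(a_0+\sigma^2).
$$
Adding the two squared biases and the two variances proves the lemma. ∎

## Appendix C. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Choose a smooth $\chi$, supported in $[-1,1]$, whose integer translates sum to one. Define
$$
f_\vartheta(t)=f^0(t)+\eta'h^s\sum_\nu\chi(t/h-\nu)\sum_{k\ge0}2^{-k}\vartheta_{\nu k}\,(t/h-\nu)^k .
$$
Let all coordinates of the vectors $\vartheta_{\nu k}\in\mathbb R^r$ be independent, with the cosine density in (A2). As a function of $t/h$, the double sum has derivatives of each order bounded uniformly in $\vartheta$ and $h$. Hence $\|f_\vartheta-f^0\|_{C^s}\le\eta$ for a small fixed $\eta'>0$.

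Use this prior both with $\beta=\beta^0$ and with $\beta=\beta^0+(\delta,0,\dots,0)^{\mathsf T}$. Condition on the times, covariates, scores and noise, whose joint law is the same in both cases.

On the event of Lemma 1, put $v_{\nu k}=\delta\,2^kS_{\nu k}/(\eta'h^s)$, where $S_{\nu k}$ is the $k$th coefficient of $S_\nu$. The partition of unity gives
$$
\xi_i^{\mathsf T}f_{\vartheta+v}(T_{ij})=\xi_i^{\mathsf T}f_\vartheta(T_{ij})+\delta x_{ij}^{(1)}\qquad\text{for all }i,j.
$$
The responses under the two hypotheses are thus the same function of $\vartheta$ and of $\vartheta+v$, respectively. Moreover, $|v|\le C\delta h^{-s}N^\gamma\ell$.

By (A2), the two data laws, including the scores and covariate curves, are within total variation $1/4+C\delta h^{-s}N^\gamma\ell$. This is at most $1/2$ when $\delta$ is a small multiple of $N^{-s-\gamma}\ell^{-s-1}$.

If $\sigma>0$, we may instead fix $f=f^0$ and shift each $\varepsilon_{ij}$ by $\delta x^{(1)}_{ij}/\sigma$. By (A2), the total variation is at most $C\delta\sqrt N/\sigma$. This is at most $1/2$ when $\delta$ is a small multiple of $\sigma N^{-1/2}$.

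Applying (A1) to the larger of the two separations proves the theorem. ∎

*Proof of Proposition 1.* In both cases there are vectors $w_i$, determined by the covariates and times, with $x^{(1)}_{ij}=w_i^{\mathsf T}f(T_{ij})$ for all $j$ and $E|w_i|^2\le C$. In case (i) this follows from (C2) and (C3). In case (ii) it follows from Newton's interpolation formula, because divided differences are bounded by derivatives.

Adding $\delta$ to $\beta_1$ is then the same as adding $\delta w_i$ to each $\xi_i$. By (A2), the total variation is at most $C\delta\sqrt n$, and (A1) applies. ∎

## Appendix D. Proof of Theorem 2

We choose $\epsilon$ first. We then choose $D_0$ as in Lemma 2, with $D_0^{-s}\le\epsilon$. Finally we choose $\omega\le1$ with $C_1\omega\le\epsilon^2$. Constants denoted by $C_2$ may depend on all three. Expectations are conditional on a pilot in $\mathcal E$.

*The iteration.* For small $\epsilon$, the pair $(\beta,f^*)$ is within $C\epsilon\le\sqrt\epsilon/2$ of $(\tilde\beta,\psi)$. The spaces $V_{D_l}$ are nested, and $\langle\psi,Qg\rangle=0$ for every $g$. Every state of the algorithm is therefore admissible.

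A rejected update has $a_0(b^+,\varphi^+)\ge\epsilon/4$. Lemma 4 with $\mu=0$ gives $Ea_0(b^+,\varphi^+)\le C\epsilon^2$. The probability of rejection, given the current state, is thus at most $C\epsilon$.

Let $a^{(l)}$ be the value of $a_J$ after step $l$. Combining the rejection bound with Lemma 4 for $\mu=J$ gives
$$
Ea^{(l)}\le C\epsilon\,Ea^{(l-1)}+\sigma^2+CD_l^{-2s}(1+JD_l^{-1/2}). \tag{9}
$$
Since $C$ does not depend on $D_0$ or $\omega$, we can require $C\epsilon\le4^{-(d+1)}$.

Let $l^*$ be the last step. Clearly $D_{l^*}\le nJ$, so $l^*=O(\log n)$. The stopping rule gives
$$
\frac n3-1\le\sum_{l\le l^*+1}n_l\le\frac{4D_{l^*}}{J\omega}+(l^*+1)\Big(1+\frac1\omega\Big).
$$
Hence $D_{l^*}\asymp nJ\asymp N$. Because $m\le n$, also $JD_{l^*}^{-1/2}\le C_2$.

The last term of (9) grows by at most the factor $2^{2d+1/2}$ when $l$ decreases by one, and $a^{(0)}\le CJ$. Iterating (9) gives
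$$
Ea^{(l^*)}\le CJ(D_0/D_{l^*})^{2d+2}+C_2(\sigma^2+N^{-2s})\le C_2(\sigma^2+N^{-2s}). \tag{10}
$$

*The estimator.* Let $n_3$ be the size of the third group, and write $g_i(b)=g_i(\beta)+H_i(\beta-b)$. Given the first two groups, (A3) gives $EH_i=H_{\hat\varphi}=H_f+O(\sqrt\epsilon)$. Also $E|H_i|^2\le C_1$, as in Lemma 3. Thus $\bar H$ is invertible, with $|\bar H^{-1}|\le C$, with probability tending to one.

The pair $(\beta,\hat\varphi)$ is admissible, and $Eg_i(\beta)=0$. Apply (8) with $\delta=0$, and then (10):
$$
E|\bar g(\beta)|^2\le\frac{C_1}{n_3J}\big(Ea^{(l^*)}+\sigma^2\big)\le\frac{C_2(\sigma^2+N^{-2s})}{N}. \tag{11}
$$
The rate follows from $\hat\beta-\beta=\bar H^{-1}\bar g(\beta)$.

*The confidence set.* We have $\mathcal Q(b)=\mathbf 1^{\mathsf T}\Pi_b\mathbf 1$, where $\Pi_b$ projects onto the column space of the matrix with rows $g_i(b)^{\mathsf T}$.

Under symmetry, the $g_i(\beta)$ are independent and symmetric given the first two groups, whatever the pilot. Averaging over their signs, as in [5], gives $E\mathcal Q(\beta)=E\operatorname{tr}\Pi_\beta\le p$. Markov's inequality proves the coverage claim.

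If $\mathcal Q(b)\le p/\alpha$, then $|\bar g(b)|^2\le(p/\alpha)n_3^{-2}\sum_i|g_i(b)|^2$. Therefore
$$
|\bar H(\beta-b)|\le|\bar g(\beta)|+\sqrt{p/\alpha}\,\Big\{n_3^{-2}\sum_i|g_i(\beta)|^2\Big\}^{1/2}+O_P(n^{-1/2})\,|\beta-b| .
$$
The expression in braces has the same expectation as $|\bar g(\beta)|^2$. Absorbing the last term into the left side and using (11) bounds the diameter. ∎

## Appendix E. Proof of Theorem 3

Let $\tilde\beta$ be the least squares estimator. Call $b$ *feasible* if $|b-\tilde\beta|\le n^{-1/3}$ and
$$y_{ij}=x_{ij}^{\mathsf T}b+\tilde\xi_i\tilde f(T_{ij})\qquad\text{for all }i,j,$$
for some real numbers $\tilde\xi_i$ and some $\tilde f\ge1/L$ with $\|\tilde f\|_{C^s}\le L$.

The feasible set is compact by the Arzelà–Ascoli theorem, and it contains $\beta$ with probability tending to one. Let $\check\beta$ be its lexicographically first element, or $\tilde\beta$ if it is empty. We bound the error of every feasible $b$. The random assertions below hold with probability tending to one, uniformly over the model.

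In this proof $\ell=\log n$. If $m<\ell^2$, we analyse only two visits per subject, which costs at most a factor $\ell^{2s+2}$. It therefore suffices to prove $|b-\beta|\le C\ell^{5s}N^{-s-1}$ when $m=2$ or $m\ge\ell^2$.

Call subject $i$ an *anchor* if $|\xi_i|\ge1$ and $\|x_i\|_\infty\le\ell$, and a *probe* if $|\xi_i|\le\ell/n$. There are at least $n/4$ anchors. There are between $\ell/2$ and $\ell$ probes, all with $\|x_i\|_\infty\le\ell$.

Divide $[0,1]$ into bins of width $w=1/\lceil nm^2/\ell^3\rceil$. Let $U$ be the union of the bins visited by anchors.

*Step 1: short chains.* We show that any two points of $U$ are joined by $O(\ell)$ moves, each within a bin or between two times of one anchor.

If $m=2$, form a graph with the bins as vertices and the anchors as edges. If $m\ge\ell^2$, take the anchors as vertices and join two of them when they visit a common bin. In the second case the expected number of visits to a bin is at most $\ell$. By Chernoff's bound, no bin receives more than $10\ell$ visits.

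Fix a set of $k$ vertices and a disjoint set containing at least a third of all vertices.

- If $m=2$, each anchor joins the two sets with probability at least $kw/3$.
- If $m\ge\ell^2$, condition on the times of the first set and suppose that they respect the bound $10\ell$. Their bins have total length at least $kmw/(10\ell)$, and the second set has at least $nm/12$ independent times.

In both cases, the probability of no edge between the sets is at most $e^{-ck\ell^2}$.

Now take a union bound over the at most $n^{2k}$ choices of $k$ vertices and $k$ possible neighbours. It shows that every set of $k$ vertices, with $k$ at most a third of the total, has more than $k$ neighbours outside it. Balls of radius $O(\ell)$ therefore contain more than half of the vertices. The graph has diameter $O(\ell)$, as required.

*Step 2: the fitted eigenfunction.* Let $b$ be feasible. Put $\delta=\beta-b$, $g=\log(\tilde f/f)$ and $\tilde x_i=x_i/f$. Then $\|g\|_{C^s}\le C$, $|\delta|\le2n^{-1/3}$, and
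$$
\xi_i+\tilde x_i(T_{ij})^{\mathsf T}\delta=\tilde\xi_i\,e^{g(T_{ij})}. \tag{12}
$$
By (12), $g$ varies by at most $C\ell|\delta|$ over the times of an anchor. Let $\Omega$ be the oscillation of $g$ on $U$, and let $\kappa$ be its Lipschitz constant on $[0,1]$. Step 1 gives
$$
\Omega\le C\ell(w\kappa+\ell|\delta|). \tag{13}
$$

The anchors have at least $N/4$ independent times, so $U$ meets every subinterval of length $h=\ell^5/N$. This implies
$$
\kappa\le C(\Omega/h+h^{s-1}). \tag{14}
$$
For $s=1$, (14) is immediate. For $s>1$, fix $t$ and choose $\lceil s\rceil$ points of $U$ that are within $Ch$ of $t$ and at least $h$ apart. The Taylor polynomial of $g$ at $t$, of degree $\lceil s\rceil-1$, oscillates by at most $\Omega+Ch^s$ on these points. Lagrange interpolation then bounds its derivative at $t$, which is $g'(t)$, as in (14).

Since $\ell w/h\le1/(m\ell)\to0$, (13) and (14) give
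$$
\Omega\le C\big(\ell^{5s-1}N^{-s}/m+\ell^2|\delta|\big). \tag{15}
$$
In particular, $\ell\Omega\to0$.

*Step 3: the probes.* Every probe has at least two times in $U$. For $m=2$ this holds because $U=[0,1]$. For $m\ge\ell^2$, the length of $U$ is at least $nmw/(40\ell)\ge c\ell^2/m$, and Chernoff's bound applies. Let $t_i,t_i'$ be the first two such times of probe $i$, in the order of the index $j$, and put $v_i=\tilde x_i(t_i)-\tilde x_i(t_i')$.

Given $U$, the selected times are independent and uniform on $U$. Given its size, $U$ is a uniformly random set of bins, and it has at least $cn/\ell^3$ of them. The $O(\ell)$ selected times therefore fall in distinct bins with probability tending to one. Conditionally on this, they are distributed as independent uniform times conditioned on distinct bins. Their joint law is thus within $o(1)$, in total variation, of that of uniform times independent of the covariates.

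For such times and any unit vector $a$, (C3) and (C4) give
$$
E(a^{\mathsf T}v_i)^2=2E\inf_{c\in\mathbb R}\|a^{\mathsf T}x/f-c\|^2\ge2L^{-3}.
$$
By Chebyshev's inequality, the average of $v_iv_i^{\mathsf T}$ over the probes is at least $L^{-3}I_p$.

On the other hand, (12) gives, for every probe,
$$
|v_i^{\mathsf T}\delta|=\big|e^{g(t_i)-g(t_i')}-1\big|\,\big|\xi_i+\tilde x_i(t_i')^{\mathsf T}\delta\big|\le C\ell\,\Omega\,(1/n+|\delta|).
$$
Since $\ell\Omega\to0$, it follows that $|\delta|\le C\ell\Omega/n$. Inserting (15) and absorbing the term $C\ell^3|\delta|/n$ gives $|\delta|\le C\ell^{5s}N^{-s-1}$. ∎
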